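# The Optimal Fairness-Privacy-Efficiency Trade-off in Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

A voting rule that balances efficiency against group fairness needs two numbers for each alternative: its average utility and its imbalance between groups. Mohsin et al. (2022) bounded the error in both numbers for one locally private mechanism. In this paper, we determine the best possible trade-off up to absolute constants, for every utility vector, every pair of group sizes and every privacy level. We define an explicit information cost of accuracy and an effective privacy budget. A one-round mechanism meets an efficiency target and a fairness target together whenever the budget covers the cost of each. No protocol, however interactive, meets a target whose cost is much larger than the budget. The characterization also holds when group membership is private. Finally, we turn these estimates into guarantees for the elected alternative, and prove a matching lower bound for selecting a fair Borda winner.

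## 1. Introduction

A collective decision can serve a population well on average and still serve a minority badly. Mohsin et al. (2022) measure this by the *group imbalance* of an alternative, and propose rules that minimize imbalance among alternatives of high average utility. Such rules use sensitive data, which makes *local differential privacy (local DP)* a natural requirement.

Their Theorem 7 describes the resulting three-way trade-off for the flipping-coin algorithm, in which an agent reports either her vote or a uniformly random one. It leaves three issues open. For full rankings of $m$ alternatives, the error bound grows with $m!$. There is no lower bound, so the loss could be due to the mechanism rather than to privacy. Also, each agent's group is disclosed to the aggregator.

We address all three. We introduce an effective privacy budget $\kappa$ and an information cost $H$ (Definitions 2–3). Up to absolute constants, an accuracy target can be met if and only if $\kappa\ge H$ (Theorems 1–2). Only the budget depends on whether groups are hidden. It follows that, up to these constants, interaction does not help, and meeting both targets costs no more than meeting the harder one.

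We then study the winner itself. We obtain private versions of the utility-constrained fair rules (Corollary 1). For fair Borda, we show that a protocol which outputs only the winner needs the same budget (Theorem 3).

## 2. Related Work

**Private Voting.** Our starting point is Theorem 7 of Mohsin et al. (2022). Wang et al. (2019) estimate positional scores under local DP, with total mean squared error $O(m^4/(n\varepsilon^2))$ for Borda at small $\varepsilon$. In that regime, our upper bound for average utility is comparable to theirs and to what follows from Duchi et al. (2018). Canonne and Gentle (2024) study histograms, which correspond to Plurality, at all privacy levels, with lower bounds for non-interactive protocols. Hillebrand et al. (2026) bound the margin of victory needed to publish the winner of several rules privately. Apart from the first, these works do not consider groups. We know of no earlier matching bounds for all utility vectors and all $\varepsilon$, even without groups.

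**Fairness under Privacy.** Naim et al. (2021) and Juarez and Korolova (2022) estimate group statistics of a scalar while protecting membership. We take from the latter the idea of randomizing the group label together with the value. Fish et al. (2026) study privacy, welfare and fairness in facility location.

**Techniques.** Our mechanism combines randomized response (Warner, 1965), padding in the spirit of Erlingsson et al. (2014), and the half-space sampling of Duchi et al. (2018). Repeating a high-privacy randomizer is also standard (Canonne & Gentle, 2024). Duchi and Rogers (2019) use mutual information to prove interactive lower bounds for population parameters. Our target is the realized profile, so we also need errors below the sampling noise. For these we condition on the transcript and use anti-concentration, as Chan et al. (2012) do for sums of bits. The moment calculation in Lemma 3 resembles those for amplification by shuffling (Girgis et al., 2021).

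## 3. Preliminaries

We write $x\lesssim y$ or $x=O(y)$ if $x$ is at most an absolute constant times $y$. Throughout, $\delta\le 10^{-3}$ is a failure probability and $L=\ln(1/\delta)$.

### 3.1 Efficiency and Group Fairness

There are alternatives $a_1,\dots,a_m$ and two groups of agents, of known sizes $n_1\ge n_2\ge1$. Let $n=n_1+n_2$ and $\rho=n_2/n$. An agent receives utility $u_j$ from the alternative she ranks $j$-th, where $u_1\ge\dots\ge u_m\ge0$ and $\Delta=u_1-u_m>0$. Let $v_j=u_j-u_{\lceil m/2\rceil}$.

The average utility of $a$ is $W_k(a)$ in group $k$ and $W(a)=(1-\rho)W_1(a)+\rho W_2(a)$ overall. When $W(a)>0$, its imbalance is
$$\mathrm{Imb}(a)=|W_1(a)-W_2(a)|/W(a).$$
Let $W^*=\max_aW(a)$. For $\alpha\in(0,1]$, an *$\alpha$-efficient fair winner* $a^*$ minimizes imbalance subject to $W(a)\ge\alpha W^*$.

### 3.2 Local Differential Privacy

An agent's input is her group and her ranking. A protocol has finitely many steps. In each step, the public coins and earlier messages select an agent. She sends a message that depends on them, on her input and on her private coins. Agents may speak many times, and all outputs are functions of the transcript. Since private coins are independent, the probability (or density) of transcript $y$ on inputs $x_1,\dots,x_n$ has the form
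$$\prod_i f_i(x_i,y).\tag{1}$$

A protocol is *$\varepsilon$-local DP with hidden groups* if, for every input vector, changing one input changes the probability of any set of transcripts by a factor of at most $e^\varepsilon$. With *public groups*, memberships are known and only changes of ranking are protected. We set $\lambda=\rho$ for hidden groups and $\lambda=1$ for public groups.

## 4. The Cost of Accuracy in Voting

In this section, we define the accuracy targets and the two quantities that decide whether they can be met.

**Definition 1** (Accuracy). A protocol is *$t$-accurate for efficiency* if, for every profile and alternative,
$$\Pr\big[|\hat W(a)-W(a)|>t\big]\le\delta.$$
It is *$t$-accurate for fairness* if, for every profile and alternative with $W(a)>0$,
$$\Pr\Big[|\widehat{\mathrm{Imb}}(a)-\mathrm{Imb}(a)|>\frac{(1+\mathrm{Imb}(a))\,t}{W(a)}\Big]\le\delta.$$

These are two-sided forms of the guarantees in Theorem 7 of Mohsin et al. (2022). For a set $\mathcal X$ of possible reports, let $p=(e^\varepsilon-1)/(|\mathcal X|+e^\varepsilon-1)$. Their tolerances have order $(\Delta/p)\sqrt{L/n}$ and $(\Delta/p)\sqrt{L/n_2}$, the second being stated for $L$ of order $n_2^{0.4}$.

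**Definition 2** (Effective budget). With $\chi=e^\varepsilon+e^{-\varepsilon}-2$, let $\kappa(\varepsilon,\lambda)=\ln(1+\lambda\chi)$.

The budget $\kappa(\varepsilon,1)$ has order $\min(\varepsilon,\varepsilon^2)$. The budget $\kappa(\varepsilon,\rho)$ has order $\rho\varepsilon^2$ for $\varepsilon\le1$, and equals $\varepsilon-\ln(1/\rho)+O(1)$ for $\varepsilon\ge\ln(1/\rho)$.

**Definition 3** (Information cost). Let $\nu_j(s)=|\{i:|u_i-u_j|\le s\}|$. For $t<\Delta/2$, let
$$\Phi(s,t)=\ln\Big(1+\frac{\Delta^2}{s^2}\Big)+\sum_{j:\,|v_j|>t}\ln\Big(1+\min\Big\{\frac{v_j^2}{s^2},\frac{m}{\nu_j(s)}\Big\}\Big),$$
and let $\Phi(s,t)=0$ otherwise. The cost of tolerance $t$ with $N$ agents is $H_N(t)=\Phi(t\sqrt{N/L},\,t)$.

Here $s=t\sqrt{N/L}$ is the noise that each agent's report may carry. The function $\Phi$ is non-increasing in both arguments. If $H=\Phi(s,t)>0$, then
$$\Delta^2\le s^2(e^H-1)\le s^2\min(1,H)\,e^H,\qquad \sum_{|v_j|>t}\min\{1,v_j^2/s^2\}\le2H.\tag{2}$$

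| Utility vector | Order of $H_N(t)$ |
|---|---|
| Plurality, Veto | $\ln(1+1/s^2)$ |
| $k$-approval, $k\le m/2$ | $\ln(1+1/s^2)+k\ln(1+\min\{1/s^2,m/k\})$ |
| Borda | $\ln(1+m^2/s^2)+m\ln(1+m^2/(1+s^2))$ |

Table 1: Information cost for $t\le\Delta/8$, where $s=t\sqrt{N/L}$.

**Example 1.** *Take Borda utilities, with $n_2/L$ above a large constant and $\kappa=\kappa(\varepsilon,\lambda)$ below a small constant times $m$. By Table 1 and Theorems 1–2, the best tolerance for fairness has order*
$$\min\Big\{m,\ m^{3/2}\sqrt{L/(n_2\kappa)}\Big\}.$$
*For public groups and small $\varepsilon$, this replaces the factor $m\cdot m!$ of the flipping-coin bound by $m^{3/2}$. Table 1 also covers larger budgets. Noise $s=m$ needs $\kappa=\Theta(m)$, and noise $s=1$ needs $\kappa=\Theta(m\ln m)$.*

## 5. Designing Private Estimators

Our mechanism keeps the outer coin flip of Mohsin et al. (2022). We replace the vote by a noisy encoding, so that $|\mathcal X|$ is replaced by $e^{O(1+H)}$.

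### 5.1 Encoding a Vote

Fix $s$ and $t$ with $t<s$ and $t<\Delta/2$. Let $H=\Phi(s,t)$, $r=\lceil H\rceil$ and $\tau^2=s^2\min(1,H)$.

Let $c_j$ be $v_j/s$ rounded toward zero. Let $x_j=v_j-sc_j$ if $|v_j|>t$, and $x_j=0$ otherwise. Thus $|v_j-sc_j-x_j|\le t$. A ranking $R$ assigns these entries to the alternatives, giving vectors $c_R$ and $x_R$.

Let $m_c=|\{j:c_j=c\}|$. Call a nonzero value $c$ that occurs *listed* if $em/m_c\le4c^4$, and *padded* otherwise. Let $q$ be the distribution on the integers with $q(c)=1/(4c^4)$ for $1\le|c|\le\Delta/s$ and the remaining mass at $0$. The *encoding* of $R$ has three independent parts:

1. The vector $y^{(1)}$, obtained from $c_R$ by zeroing all entries that are not listed.
2. The vector $y^{(2)}$, which agrees with $c_R$ at padded entries and has independent draws from $q$ elsewhere.
3. Independent standard Gaussian vectors $Z_1,\dots,Z_r\in\mathbb R^m$, each conditioned on $\langle Z_l,x_R\rangle\ge0$.

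In a *decoy*, $y^{(1)}$ is uniform over its possible values, all entries of $y^{(2)}$ are drawn from $q$, and the Gaussians are unconditioned. Either kind of message is decoded as
$$s\big(y^{(1)}+y^{(2)}\big)+\sqrt{\pi/2}\,\|x\|_2\,(Z_1+\dots+Z_r)/r.$$

**Lemma 1.** *The decoded encoding has mean $sc_R+x_R$, and each coordinate of its first term has variance at most $2\tau^2$. For encodings and decoys, each centered coordinate of the second term is sub-Gaussian with variance proxy $O(\tau^2)$. The density of any encoding with respect to the decoy is at most $M=e^{1+10H}$.*

*Proof.* The distribution $q$ is symmetric, and for $x\ne0$ a conditioned Gaussian has mean $\sqrt{2/\pi}\,x_R/\|x\|_2$. This gives the mean. The variance of $q$ is at most $1$. It is zero unless $\Delta\ge s$, in which case $H\ge\ln2$ and $s^2\le2\tau^2$.

Conditioning multiplies the Gaussian density by at most $2$, so centered coordinates of $Z_l$ have variance proxy $O(1)$. By (2), $\|x\|_2^2/r\le2s^2H/r\le2\tau^2$.

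The vector $y^{(1)}$ has at most $\prod_{c\text{ listed}}(em/m_c)^{m_c}$ possible values. Hence the density is at most
$$2^r\prod_{j:\,c_j\ne0}\min\{4c_j^4,\ em/m_{c_j}\}.$$
By (2), the product has $K\le2H$ factors. A factor with $|c_j|=1$ is at most $4$. If $c_j=c$ with $|c|\ge2$, then $m_c\le\nu_j(s)\le m_{c-1}+m_c+m_{c+1}$, and the factor is at most
$$4\big(\min\{v_j^2/s^2,\ m/\nu_j(s)\}\big)^2\cdot\nu_j(s)/m_c.$$
The logarithms of the ratios $\nu_j(s)/m_{c_j}$ sum to at most $\sum_{|c|\ge2}(m_{c-1}+m_{c+1})\le2K$. So the logarithm of the density is at most $r\ln2+K\ln4+2H+2K\le1+10H$. □

### 5.2 Adding Privacy

Let $\lambda_k=n_k/n$ for hidden groups and $\lambda_k=1$ for public groups. Given tolerances $t_k\ge\Delta L/n_k$, group $k$ uses the encoding with $t=t_k$ and $s=t_k\sqrt{n_k/L}$, whose density bound we call $M_k$. This is allowed when $t_k<\Delta/2$, because then $n_k>2L$ and $s>t$. When $t_k\ge\Delta/2$, we use empty messages, $M_k=1$ and $\hat W_k=u_{\lceil m/2\rceil}$, which has error at most $2t_k$.

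**Algorithm 1** Flipping coin with decoys.

1. Set $\theta=e^\varepsilon-1$, $M=M_1+M_2$, $p=\theta/(\theta+M)$ and $d_k=M_k/(\theta+M)$.
2. With probability $p$, an agent sends her group as a tag, together with the encoding of her ranking. For $k=1,2$, with probability $d_k$ she instead sends tag $k$ and a decoy for group $k$.
3. Let $S_k$ be the sum of the decoded messages with tag $k$, and let $\mu_k$ be the mean of a decoded decoy. Output
$$\hat W_k(a)=u_{\lceil m/2\rceil}+\frac{S_k(a)-(n_k/\lambda_k)\,d_k\,\mu_k(a)}{p\,n_k}.$$

With public groups, each group runs the algorithm separately, with the other group's density bound replaced by $0$.

**Lemma 2.** *Algorithm 1 is $\varepsilon$-local DP. If $\kappa(\varepsilon,\lambda_k)\ge22H_{n_k}(t_k)$ for $k=1,2$, then for each $k$ and $a$, we have $|\hat W_k(a)-W_k(a)|\lesssim t_k$ with probability at least $1-\delta/2$.*

*Proof.* For every input, the density of a message with tag $k$, relative to the decoy, lies between $d_k$ and $d_k+pM_k=e^\varepsilon d_k$. This proves privacy.

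Assume $t_k<\Delta/2$, and let $s,\tau,H$ be the parameters of group $k$. By Lemma 1, the bias is at most $t_k$. Put
$$\Lambda=\tau^2+(1-p)\Delta^2+(\tau^2+\Delta^2)\,d_k/\lambda_k.$$
Split each agent's contribution to $S_k(a)$ into the Gaussian term, centered given her coin in step 2, and a remainder. The remainder is at most $3\Delta$ in absolute value. Its variance is at most $2\tau^2+16(1-p)\Delta^2$ for a member of group $k$, and at most $9\Delta^2d_k$ for any other participant. By Bernstein's inequality, the sum of remainders deviates from its mean by $O(\sqrt{n_k\Lambda L}+\Delta L)$.

Since $L\le n_k$, a Chernoff bound shows that $O(n_k+n_kd_k/\lambda_k)$ messages have tag $k$. Given such coins, the centered Gaussian terms sum to $O(\sqrt{n_k\Lambda L})$ in absolute value. Each of these three bounds can be made to fail with probability at most $\delta/6$. Moreover,
$$\frac{\Delta L}{pn_k}=\frac{\Delta L}{n_k}+\frac{(1-p)\Delta L}{pn_k}\le t_k+\frac1p\sqrt{\frac{\Lambda L}{n_k}}.$$
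The error is therefore $O(t_k+p^{-1}\sqrt{\Lambda L/n_k})$, and it remains to show $\Lambda/p^2\lesssim s^2$.

Write $\kappa_0=\kappa(\varepsilon,1)$ and $\kappa_k=\kappa(\varepsilon,\lambda_k)$, so that $\kappa_k\le\kappa_0\le\varepsilon$. The hypothesis gives $e^HM\le6e^{\kappa_0/2}$ and $e^HM_k\le3e^{\kappa_k/2}$. As $\chi=\theta^2/e^\varepsilon$, we get $1/(p\theta)=(\theta+M)/\theta^2\le7/\chi$. Hence
$$\frac{1-p}{p^2}\le\frac{7M}{\chi},\qquad\frac{d_k}{p^2}\le\frac{7M_k}{\chi},\qquad\frac1{p^2}\le1+\frac{14M}{\chi}.$$
By (2), $\Delta^2\le\tau^2e^H$. Using $e^z-1\ge ze^{z/2}$ and $\tau^2\le s^2\min(1,\kappa_k)$, we conclude that
$$\frac{\Lambda}{p^2}\lesssim\tau^2\Big(1+\frac{e^{\kappa_0/2}}{e^{\kappa_0}-1}+\frac{e^{\kappa_k/2}}{e^{\kappa_k}-1}\Big)\le\tau^2\Big(1+\frac2{\kappa_k}\Big)\le3s^2.\qquad\square$$

Splitting $\varepsilon$ evenly between the two targets would be wasteful, because halving $\varepsilon$ can reduce $\kappa(\varepsilon,\rho)$ by an unbounded factor. The next theorem meets both targets with one message per agent.

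**Theorem 1** (Achievable Trade-off). *There is an absolute constant $C$ with the following property. Let $t_e\ge\Delta L/n$ and $t_f\ge\Delta L/n_2$. If*
$$\kappa(\varepsilon,1)\ge C\,H_n(t_e)\quad\text{and}\quad\kappa(\varepsilon,\lambda)\ge C\,H_{n_2}(t_f),$$
*then a one-round $\varepsilon$-local DP protocol is both $Ct_e$-accurate for efficiency and $Ct_f$-accurate for fairness.*

*Proof.* Run Algorithm 1 with $t_1=\min(2t_e,t_f)$ and $t_2=\min(t_e/\rho,t_f)$, which satisfy $t_k\ge\Delta L/n_k$. We first check the hypothesis of Lemma 2. For group 1, monotonicity of $\Phi$ and $\lambda_1\ge1/2$ give
$$H_{n_1}(t_1)\le\max\{H_n(t_e),H_{n_2}(t_f)\}\le2\kappa(\varepsilon,\lambda_1)/C.$$

For group 2, only the case $t_2=t_e/\rho$ needs an argument. Let $H=H_n(t_e)$, $H'=H_{n_2}(t_e/\rho)$ and $s=t_e\sqrt{n/L}$. Then $H'=\Phi(s/\sqrt\rho,t_e/\rho)\le H$, so we may assume $H>0$. By (2),
$$H'\le\frac{\rho}{s^2}\Big(\Delta^2+\sum_{|v_j|>t_e}v_j^2\Big)\le3\rho He^H.$$
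Thus $H'\le3yH$, where $y=\min(1,\rho e^H)$. The function $g(z)=\ln(1+\rho(e^z-1))$ is increasing and convex, with $g(0)=0$ and $g(\kappa(\varepsilon,1))=\kappa(\varepsilon,\rho)$. Therefore
$$\kappa(\varepsilon,\lambda)\ge g(CH)\ge\tfrac C2\,g(2H)\ge\tfrac C2\ln\big(1+y(e^H-1)\big)\ge\tfrac C2\,yH\ge\tfrac C6H'.$$

So Lemma 2 applies, and both its bounds hold with probability at least $1-\delta$. On this event, $\hat W=(1-\rho)\hat W_1+\rho\hat W_2$ has error $O(t_1+\rho t_2)=O(t_e)$. Also, $\hat W_1$, $\hat W_2$ and $\hat W$ all have error at most a known $t'=O(t_f)$.

Set $\tilde W=\max(\hat W,t')$ and $\widehat{\mathrm{Imb}}=|\hat W_1-\hat W_2|/\tilde W$. Since $W\ge0$, we have $|\tilde W-W|\le t'$ and $W\le2\tilde W$. Hence
$$|\widehat{\mathrm{Imb}}-\mathrm{Imb}|\le\frac{(2+\mathrm{Imb})\,t'}{\tilde W}\le\frac{4(1+\mathrm{Imb})\,t'}{W}.\qquad\square$$

## 6. Lower Bounds for Private Protocols

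In this section, we show that Theorem 1 is optimal. We first bound the information that the transcript carries about one vote. We then show that accuracy requires information matching each part of the cost.

### 6.1 Random Profiles

Our profiles have $N$ blocks, each containing one *active* agent. The active rankings $\pi_1,\dots,\pi_N$ are independent. Let $R^\circ$ be the ranking $a_1\succ\dots\succ a_m$.

- **Efficiency.** Memberships are fixed and every agent is active. We set $N=n$ and $b=1$.
- **Fairness.** There are $N=n_2$ blocks of $\lfloor n/n_2\rfloor\ge2$ agents. The active agent belongs to group 2. The rest of block $i$ belong to group 1 and share a *background* ranking $R_i$. The fewer than $N$ remaining agents belong to group 1 and vote $R^\circ$. With public groups, the active agent is the first in her block and $b=1$. With hidden groups, her location is independent and uniform among the $b=\lfloor n/n_2\rfloor$ possibilities.

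Let $\kappa_*=\kappa(\varepsilon,1/b)$. This equals $\kappa(\varepsilon,1)$ for efficiency and is at most $2\kappa(\varepsilon,\lambda)$ for fairness. Let $Y$ consist of the transcript and the backgrounds, which are always independent of the active rankings. By (1), the $\pi_i$ remain independent given $Y$.

**Lemma 3.** *For every $i$, the mutual information satisfies $I(\pi_i;Y)\le\kappa_*$.*

*Proof.* Condition on the backgrounds. For $b\ge2$, call block $i$ *neutral* if all its agents are in group 1 and vote $R_i$. For $b=1$, call it neutral if its active agent votes $R^\circ$. Let $\mathbb E^0$ denote expectation when block $i$ is made neutral.

Let $h_l(R)$ be the factor by which (1) changes when location $l$ of the neutral block becomes active with ranking $R$. Privacy gives $e^{-\varepsilon}\le h_l(R)\le e^\varepsilon$. A product of such factors over distinct locations is a likelihood ratio, so it has mean $1$ under $\mathbb E^0$. Expanding $(e^\varepsilon-h_l)(h_l-e^{-\varepsilon})\ge0$ gives $\mathbb E^0h_l^2\le1+\chi$.

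Given $\pi_i=R$, the law of $Y$ has density $G_i(R)=\frac1b\sum_lh_l(R)$ with respect to the neutral law. By Jensen's inequality, its Kullback–Leibler (KL) divergence from that law is at most $\ln\mathbb E^0G_i(R)^2\le\ln(1+\chi/b)$. Mutual information is at most the average divergence from any fixed law. □

The next lemma recovers the minority's utility from an estimate of imbalance. We call an estimate *correct* if it is within the tolerance of Definition 1.

**Lemma 4.** *Fix $w=W_1(a)>0$, an estimate of $\mathrm{Imb}(a)$, and $\Gamma\ge1$. The values $W_2(a)\in[0,\Gamma w]$ for which the estimate is correct lie in two intervals of length at most $12\Gamma^3t$. One interval suffices if $\Gamma=1$.*

*Proof.* On this range, $w/2\le W\le\Gamma w$ and $\mathrm{Imb}\le2\Gamma$. So the tolerance is at most $6\Gamma t/w$. On each side of $w$, the imbalance is monotone in $W_2$, and its derivative has absolute value $w/W^2\ge1/(\Gamma^2w)$. □

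For $j\le m/2$, let $\Delta_j=u_j-u_{m+1-j}$. In a *swap profile*, the backgrounds are fixed and we draw independent signs $\xi_{ij}$. The ranking $\pi_i$ is $R^\circ$ with $a_j$ and $a_{m+1-j}$ exchanged whenever $\xi_{ij}=-1$. Let $Q_0$ be the law of $Y$ for uniform signs. Let $Q_j$ be its law when the signs of pair $j$ instead have mean $\beta_j\in(0,1/2]$.

**Lemma 5.** *For any set of pairs, $\sum_j\mathrm{KL}(Q_0\|Q_j)/\beta_j^2\le2N\kappa_*$.*

*Proof.* Take all expectations under uniform signs, and let $e_{ij}=\mathbb E[\xi_{ij}\mid Y]$. Conditional independence gives $dQ_j/dQ_0=\prod_i(1+\beta_je_{ij})$. We have $\mathbb Ee_{ij}=0$, and $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$. With Pinsker's inequality, this gives
$$\mathrm{KL}(Q_0\|Q_j)\le\beta_j^2\sum_i\mathbb Ee_{ij}^2\le2\beta_j^2\sum_iI(\xi_{ij};Y).$$
The signs are independent, so $\sum_jI(\xi_{ij};Y)\le I(\pi_i;Y)\le\kappa_*$. □

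Each swap will account for at most a constant amount of cost. To obtain the logarithmic terms, we show that an accurate protocol leaves little posterior variance. In a *$\mu$-profile*, all active and background rankings are drawn independently from a distribution $\mu$. Let $X_{ia}$ be the utility of $a$ under $\pi_i$, and let $V_a=\sum_i\mathrm{Var}(X_{ia}\mid Y)$.

**Lemma 6.** *There is an absolute constant $A$ with the following property. Suppose the protocol is $t$-accurate for efficiency or for fairness, where $t\ge\Delta L/N$, and let $s=t\sqrt{N/L}$. In the corresponding $\mu$-profile, every $a$ satisfies $\Pr[V_a\le ANs^2]\ge0.9$.*

*Proof.* Let $A=10A_0$, with $A_0$ large. Write $X=X_{1a}$ and $S=\sum_iX_{ia}$, and note that $Ns^2\ge\Delta^2L$. If $\mathrm{Var}X\le A_0s^2$, then Markov's inequality proves the lemma.

Otherwise, $A_0s^2<\mathrm{Var}X\le\Delta\,\mathbb EX$, which gives $\mathrm{Var}X/(N(\mathbb EX)^2)\le1/A_0$. In the fairness case, at least half of group 1 lies in blocks. By the inequalities of Chebyshev and Markov, the event
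$$\mathcal E=\{W_1(a)\ge\mathbb EX/4\ \text{ and }\ \mathbb E[S\mid Y]\le50N\,\mathbb EX\}$$
has probability at least $0.98-4/A_0$. It is determined by $Y$. On $\mathcal E$, apply Lemma 4 with $\Gamma=200$. The values $S\le\mathbb E[S\mid Y]$ for which the output is correct lie in two intervals of length $O(Nt)$. In the efficiency case this holds for every $Y$, and we let $\mathcal E$ be the sure event.

Fix $Y\in\mathcal E$ with $\sigma^2:=V_a\ge A_0Ns^2$. Then $\Delta\le\sigma/\sqrt{A_0L}$, and the two intervals have length $O(\sigma\sqrt{L/A_0})$. We claim that the output is incorrect with posterior probability at least $\sqrt\delta$. We choose a large constant $L_0$ first and $A_0$ afterwards.

*Case 1: $L\ge L_0$.* Tilt the posterior by $e^{-\vartheta S}$, where $0\le\vartheta\le\sqrt L/(2\sigma)$. The summands remain independent. Since $\vartheta\Delta\le1$, each summand's density changes by a factor in $[1/e,e]$, so the variance of $S$ stays in $[\sigma^2/e,e\sigma^2]$.

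Take $\vartheta=l\sqrt L/(6\sigma)$ for $l=0,1,2,3$. Consecutive means decrease by at least $\sigma\sqrt L/(6e)$. Each tilted law has divergence at most $e\vartheta^2\sigma^2/2\le eL/8$ from the posterior. It also puts mass at least $3/4$ on the window of radius $4\sigma$ around its mean.

For large $L_0$ and $A_0$, the windows for $l=1,2,3$ lie below $\mathbb E[S\mid Y]$, and neither interval meets two of them. So some window avoids both intervals. By data processing, its posterior probability is at least $\exp(-\frac43(eL/8+\ln2))\ge\sqrt\delta$.

*Case 2: $L<L_0$.* By the Berry–Esseen theorem, the posterior distribution function of $S$ is uniformly within $O(\Delta/\sigma)$ of the normal one with the same mean and variance. The mass below the mean and outside both intervals is at least $1/2-O(\sqrt{L_0/A_0})\ge\sqrt\delta$.

This proves the claim. The overall error probability is at most $\delta$, so such $Y$ have probability at most $\sqrt\delta$. Finally, $\sqrt\delta+0.02+4/A_0\le0.1$. □

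### 6.2 General Result

**Theorem 2** (Optimality of the Trade-off). *There is an absolute constant $C$ such that every $\varepsilon$-local DP protocol, with any amount of interaction, satisfies the following.*

1. *If it is $t$-accurate for efficiency and $t\ge\Delta L/n$, then $\kappa(\varepsilon,1)\ge H_n(Ct)/C$.*
2. *If it is $t$-accurate for fairness and $t\ge\Delta L/n_2$, then $\kappa(\varepsilon,\lambda)\ge H_{n_2}(Ct)/C$.*

*Proof.* We prove both parts together. Let $s=t\sqrt{N/L}$, let $D$ be a constant that is large compared with $A$, and let $\bar s=Ds$. It suffices to show $\Phi(\bar s,Dt)\lesssim\kappa_*$. We may assume $Dt<\Delta/2$. Then
$$L/N\le1/(2D),\qquad s>t,\qquad\Delta^2/s^2\le N.$$

**Step 1: the quadratic terms.** Use a swap profile with all backgrounds equal to $R^\circ$. For each pair with $\Delta_j>Dt$, set
$$\beta_j=3\big(24t/\Delta_j+\sqrt{2L/N}\big)\le1/2.$$
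In the fairness case, $W_2(a_j)\le W_1(a_j)=u_j$ always, so Lemma 4 applies with $\Gamma=1$. In both cases, a correct output for $a_j$ therefore determines $\frac1N\sum_i\xi_{ij}$ within $24t/\Delta_j$.

By Hoeffding's inequality, comparing this estimate with $\beta_j/2$ distinguishes $Q_0$ from $Q_j$ with both errors at most $2\delta$. Hence
$$\mathrm{KL}(Q_0\|Q_j)\ge(1-2\delta)\ln\tfrac1{2\delta}-\ln2\ge L/2.$$
We have $\beta_j^2\lesssim(L/N)(1+s^2/\Delta_j^2)$ and $\Delta_j\ge\max(|v_j|,|v_{m+1-j}|)$. An unpaired middle position has $v_j=0$. Lemma 5 now gives
$$\sum_{|v_j|>Dt}\min\{1,v_j^2/s^2\}\lesssim\kappa_*.\tag{3}$$

Call position $j$ *far* if $|v_j|>\bar s$, and *near* otherwise. By (3), the near positions contribute $O(\kappa_*)$ to $\Phi(\bar s,Dt)$, and the number $K$ of far positions is $O(\kappa_*)$. Steps 2–4 treat the far positions and can be skipped if $K=0$.

**Step 2: from variance to information.** Partition the positions into classes. Let $\mu$ permute $R^\circ$ uniformly and independently within each class, and use the $\mu$-profile.

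Carlen et al. (2006) prove that, for a uniform permutation $\pi$ and nonnegative functions $F_a$,
$$\mathbb E\prod_aF_a(\pi(a))\le\prod_a\big(\mathbb EF_a(\pi(a))^2\big)^{1/2}.$$
By independence, this also holds for $\mu$. Recall the variational inequality $\mathrm{KL}(\mu'\|\mu)\ge\mathbb E_{\mu'}\psi-\ln\mathbb E_\mu e^\psi$. Apply it to the posterior $\mu'$ of $\pi_i$ with $\psi=\sum_a\ln F_a$, where $F_a^2$ is the posterior-to-prior density of the position of $a$. It shows that the marginal divergences sum to at most twice the joint divergence. By Lemma 3,
$$\sum_aI_a\le2\kappa_*,\qquad\text{where }I_a=\frac1N\sum_iI(X_{ia};Y).\tag{4}$$

Now fix $a$ and write $X=X_{1a}$. Suppose $\varphi\ge0$, $\gamma>0$ and $B\ge1$ satisfy $\mathbb Ee^{\varphi(X)-\gamma(X-c)^2}\le B$ for all real $c$. We claim that
$$I_a\ge0.9\,\mathbb E\varphi(X)-\tfrac12\sqrt{\mathbb E\varphi(X)^2/N}-\gamma As^2-\ln B.\tag{5}$$
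Take $c$ to be the posterior mean. The variational inequality bounds the divergence of the posterior of $X_{ia}$ from its prior below by
$$\mathbb E[\varphi(X_{ia})\mid Y]-\gamma\mathrm{Var}(X_{ia}\mid Y)-\ln B.$$
Sum over $i$ and integrate over the event $\{V_a\le ANs^2\}$ of Lemma 6, using nonnegativity of divergence elsewhere. The covariance of this event's indicator with $\sum_i\varphi(X_{ia})$ is at least $-\frac12\sqrt{N\,\mathbb E\varphi(X)^2}$. This proves (5).

**Step 3: separating far positions from each other.** Let the far positions form one class, and let all other classes be singletons. For far $j$, let $\nu'_j$ count the far positions $i$ with $|u_i-u_j|\le\bar s$. Take $\varphi(u_j)=\ln(K/\nu'_j)$ and $\gamma=1/\bar s^2$.

The far positions with utilities in any one interval of length $\bar s$ contribute at most $1$ to $\sum_j1/\nu'_j$. So we may take $B=3\ge2\sum_{l\ge0}e^{-l^2}$. For the same reason, $\mathbb E\varphi^2\le2\,\mathbb Ee^\varphi\le2(1+\Delta/\bar s)\le4N$. Thus (5) gives $I_a\ge0.9\,\mathbb E\varphi-3$ for each of the $K$ alternatives in the class. By (4),
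$$\sum_{j\text{ far}}\ln(K/\nu'_j)\lesssim\kappa_*+K\lesssim\kappa_*.\tag{6}$$

**Step 4: separating far positions from near ones.** For far $j$, let $r_j=\lfloor\min\{v_j^2/\bar s^2,m/K\}\rfloor\ge1$. Put each far $j$ with $r_j\ge4$ in a class with $r_j-1$ near positions, and leave the rest as singletons. There are enough near positions, since $\sum_j(r_j-1)\le m-K$.

Consider such a class and write $r=r_j$. Let $\varphi$ equal $\ln r$ at $u_j$ and $0$ elsewhere, and let $\gamma=16\ln r/v_j^2$. Since $|v_j|\ge2\bar s$, every $c$ is at distance at least $|v_j|/4$ either from $u_j$ or from all near utilities. At that distance, $e^{-\gamma(X-c)^2}\le1/r$. In both cases we may take $B=1+1/r$.

We have $r\le N/D^2$ and $s^2/v_j^2\le1/(D^2r)$. So for each alternative in the class, (5) gives
$$I_a\ge\frac{\ln r}r\Big(0.9-\frac1{2D}-\frac{16A}{D^2}\Big)-\frac1r\ge\frac1r\Big(\frac{\ln r}2-1\Big).$$
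By (4), $\sum_{j\text{ far}}\ln r_j\lesssim\kappa_*+K\lesssim\kappa_*$. Since $\nu'_j\le\min\{K,\nu_j(\bar s)\}$, every far $j$ satisfies
$$1+\min\{v_j^2/\bar s^2,\ m/\nu_j(\bar s)\}\le3r_jK/\nu'_j.$$
Together with (6), this shows that the far positions contribute $O(\kappa_*)$ to $\Phi(\bar s,Dt)$.

**Step 5: the leading term.** Some $j$ has $|v_j|\ge\Delta/2>Dt$, so (3) gives $\min\{1,\Delta^2/s^2\}\lesssim\kappa_*$. To obtain $\ln(1+\Delta^2/s^2)\lesssim\kappa_*$, it therefore suffices to prove
$$\Delta^2/s^2\lesssim e^{2\kappa_*}.\tag{7}$$

Let $\mu$ exchange the first and last positions of $R^\circ$ with probability $1/2$. Let $G_i^+$ and $G_i^-$ be the densities from Lemma 3 for these two rankings, and let $\bar G_i$ be their average. By Bayes' rule,
$$V_{a_1}=\frac{\Delta^2}4\sum_iz_i,\qquad\text{where }z_i=G_i^+G_i^-/\bar G_i^2\le1.$$
If $b=1$, privacy gives $z_i\ge e^{-\varepsilon}\ge e^{-\kappa_*}/2$, and (7) follows from Lemma 6.

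Suppose $b\ge2$. Use convexity, expand $(G_i^\pm)^3$, and bound each repeated factor by $e^\varepsilon$. This gives
$$\mathbb E\bar G_i^2=\mathbb E^0\bar G_i^3\le1+3e^\varepsilon/b+e^{2\varepsilon}/b^2=:\omega\le5e^{2\kappa_*}.$$
If $N<64\omega$, then (7) follows from $\Delta^2/s^2\le N$. So assume $N\ge64\omega$, and define
$$\zeta_i=\frac1{b(b-1)\bar G_i}\sum_{l\ne l'}h_l(+)\,h_{l'}(-)\le2z_i\bar G_i,$$
where the sum is over locations in block $i$. By (1), $\zeta_i$ is the likelihood ratio for giving block $i$ two active agents, one with each ranking. For $i\ne i'$, the product $\zeta_i\zeta_{i'}$ is the likelihood ratio for doing so in both blocks. Hence $\mathbb E\zeta_i=\mathbb E\zeta_i\zeta_{i'}=1$, and the $\zeta_i$ are uncorrelated. Also, $\mathbb E\zeta_i^2\le4\omega$.

By the inequalities of Chebyshev and Markov, with probability at least $1/2$ we have both $\sum_i\zeta_i\ge N/2$ and $\sum_i\bar G_i^2\le4N\omega$. On this event, Cauchy–Schwarz gives
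$$N^2/4\le4\Big(\sum_iz_i^2\Big)\Big(\sum_i\bar G_i^2\Big)\le16N\omega\sum_iz_i.$$
This event intersects the event of Lemma 6. Therefore $\Delta^2\le256A\omega s^2$, which proves (7). □

Theorems 1 and 2 match up to absolute constant factors in the tolerance and the effective budget. Their condition $t\ge\Delta L/N$ only excludes tolerances smaller than the influence of $L$ individual votes. It allows errors far below the sampling scale $\Delta\sqrt{L/N}$, which the flipping-coin bound does not beat at any $\varepsilon$.

## 7. Private Fair and Efficient Voting Rules

We now turn from estimates to the elected alternative. Run the protocol of Theorem 1 with $\delta/(2m)$ in place of $\delta$, and write $r_e=Ct_e$ and $r_f=Ct_f$. Among the alternatives with $\hat W(a)\ge\alpha\max_{a'}\hat W(a')-2r_e$, elect one with the least estimated imbalance.

**Corollary 1.** *Suppose $\vartheta=r_f/(\alpha W^*-4r_e)$ lies in $(0,1)$. With probability at least $1-\delta$, the elected alternative $a$ satisfies*
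$$W(a)\ge\alpha W^*-4r_e\quad\text{and}\quad1+\mathrm{Imb}(a)\le\frac{1+\vartheta}{1-\vartheta}\big(1+\mathrm{Imb}(a^*)\big).$$

*Proof.* With probability at least $1-\delta$, all estimates are correct. Then $a^*$ passes the threshold, and every alternative that passes has average utility at least $\alpha W^*-4r_e$. For each such alternative, $(1+\widehat{\mathrm{Imb}})/(1+\mathrm{Imb})$ lies in $[1-\vartheta,1+\vartheta]$. Comparing $a$ with $a^*$ gives the result. □

Selecting a winner could be easier than estimating every imbalance. For Borda, the next theorem shows that it is not. Call a protocol *$\eta$-fair* if, on every profile, its winner $a$ satisfies $1+\mathrm{Imb}(a)\le(1+\eta)(1+\mathrm{Imb}(a^*))$ with probability at least $1-\delta$.

**Theorem 3** (Private Fair Borda). *There is an absolute constant $C$ with the following property. Let $u_j=m-j$ with $m\ge8$ even, and let $n_2$ be an even divisor of $n$. Suppose $\delta\le1/m$ and $C\sqrt{L/n_2}/\alpha\le\eta\le1/C$.*

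1. *If $\kappa(\varepsilon,\lambda)\ge CmL/(\alpha^2\eta^2n_2)$, then a one-round $\varepsilon$-local DP protocol is $\eta$-fair. On the same event, its winner has $W(a)\ge(1-\eta)\alpha W^*$.*
2. *Every $\eta$-fair $\varepsilon$-local DP protocol has $\kappa(\varepsilon,\lambda)\ge mL/(C\eta^2n_2)$.*

*Proof.* For part 1, apply Corollary 1 with $r_e=r_f=\alpha\eta\Delta/16$. The conditions of Theorem 1 follow from $\Phi(s,t)\le(m+1)\Delta^2/s^2$ and $\ln(2m/\delta)\le3L$. Since $W^*\ge\Delta/2$, we get $\vartheta\le\eta/4$ and $4r_e\le\eta\alpha W^*$, which give both claims.

For part 2, use a swap profile with $N=n_2$, and let $\bar u=(m-1)/2$. Let $R'$ be $R^\circ$ with each half reversed. A fraction $(1+\gamma)/2$ of the backgrounds is split evenly between $R^\circ$ and $R'$. The rest is split evenly between their reverses. The feasible values of $\gamma$ are spaced $4/N$ apart, so we can choose $\gamma\in[4\eta,8\eta]$. With $g=\gamma m/4$, the first half of the alternatives have $W_1=\bar u+g$ and the second half have $W_1=\bar u-g$.

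For $j\le m/4$, set $\beta_j=2g/\Delta_j\le\gamma$. In the experiment defining $Q_j$, the mean of $W_2$ equals $W_1$ on pair $j$ and equals $\bar u$ elsewhere. By Hoeffding's inequality, all values of $W_2$ are within $g/10$ of their means, except with probability $2me^{-N\gamma^2/800}\le\delta$.

On this event, $a_j$ maximizes both $W_1$ and $W_2$, so it is $\alpha$-efficient. All average utilities lie in $[0.9\bar u,1.1\bar u]$. With $y=g/\bar u\ge2\eta$, we get $\mathrm{Imb}(a^*)\le\mathrm{Imb}(a_j)\le y/9$, while every alternative outside pair $j$ has imbalance at least $0.8y$. Since $(1+\eta)(1+y/9)<1+0.8y$, the winner lies in pair $j$ with $Q_j$-probability at least $1-2\delta$.

Under $Q_0$, at most one pair contains the winner with probability above $1/2$. So at least $\lfloor m/4\rfloor-1\ge m/10$ indices satisfy
$$\mathrm{KL}(Q_0\|Q_j)\ge\tfrac12\ln\tfrac1{2\delta}-\ln2\ge L/4.$$
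Lemma 5 gives $mL/(40\gamma^2)\le2N\kappa_*\le4n_2\kappa(\varepsilon,\lambda)$. □

For constant $\alpha$, the two bounds match. In the stated range with $\varepsilon\le1$, a nearly fair Borda winner needs a minority of size $\Theta(mL/(\eta^2\varepsilon^2))$ when groups are public. Hiding the groups multiplies this size by $\Theta(1/\rho)$.

## 8. Conclusions and Future Work

We have characterized the privacy budget needed to estimate average utility and group imbalance, for all utility vectors and privacy levels, with public or hidden groups. One round suffices, and the two targets can be met together at the cost of the harder one.

Several questions remain. Our constants are not optimized, and we have not evaluated the mechanism experimentally. When the best error decays exponentially in $\kappa$, our bounds fix the exponent only up to a constant factor. Our lower bound for protocols that output only a winner covers Borda, and its form for general utility vectors is open. It would also be useful to treat more than two groups and unknown group sizes.
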